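# The Smallest Gap Between Squared Exponential Gaussian Process Regression and Its Equivalent Kernel Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivalent kernel (EK) describes Gaussian process regression with inputs spread into a continuum, and its learning curve is a lower bound for discrete inputs. We determine how closely any stationary input design can approach this bound, for a correctly specified squared exponential kernel and in the limit of many observations per correlation volume. There is a threshold where the diameter of the EK passband equals the largest spectral gap that a design can have. Below it we find the exact exponent of the smallest excess error, in terms of that gap, in every dimension. Above it every design misses the bound by at least a constant factor, and every translation-invariant kernel smoother misses it by an exponential factor. In dimensions 8 and 24, the $E_8$ and Leech lattices are eventually the exact minimizers at every point below the threshold, and at no point above it.

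## 1 Introduction

Let $f$ be a zero-mean Gaussian process (GP) on $\mathbb R^D$ with squared exponential covariance $\exp(-|x-x'|^2/2\ell^2)$. It is observed at inputs of density $\rho$, with independent Gaussian noise of variance $\sigma^2$. Sollich and Williams [1], following Silverman [2], replace the inputs by a continuum. The posterior mean then becomes a convolution with the *equivalent kernel* $h$, whose Fourier transform and mean squared error are

$$\tilde h(s)=\frac1{1+b\,e^{2\pi^2\ell^2|s|^2}},\qquad \epsilon_{\rm EK}=\frac{\sigma^2}{\rho}\int\tilde h,\qquad b=\frac{\sigma^2}{\rho(2\pi\ell^2)^{D/2}}.$$

Thus $h$ is close to a low-pass filter with cutoff $s_c$, where $s_c^2=\log(1/b)/2\pi^2\ell^2$.

It is noted in [1] that $\epsilon_{\rm EK}$ is the analogue of the Opper–Vivarelli lower bound [3]. It is also found there that smoothing with $h$ is inefficient for random inputs but works well numerically on a grid. This raises the question of how much of the gap to $\epsilon_{\rm EK}$ can be removed by choosing the inputs. We answer it for stationary designs in the limit

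$$c:=2\pi^2\ell^2\rho^{2/D}\to\infty,\qquad b\le1,\qquad s_c\,\rho^{-1/D}\to\theta\in[0,\infty).\tag{1}$$

Fixing $\ell$ and $\sigma$, as in [1], gives $\theta=0$. Positive $\theta$ describes small noise, with ${\rm vol}(B_\theta)$ passband modes per observation; $B_r$ denotes the open ball of radius $r$ about the origin.

The closest earlier results concern either lattices or pair energies. Petersen and Middleton [4] related lattice sampling to the packing of passbands. Künsch, Agrell and Hamprecht [5] showed that the best *lattice* for high-rate interpolation is dual to the densest lattice packing. The $E_8$ and Leech lattices minimize completely monotone pair energies among all configurations [6], and Cohen, Cohn and Viazovska [7] showed that they have the largest spectral gaps. The GP error involves a matrix inverse and is not a pair energy, so these results do not bound it for general designs.

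Section 2 expresses the errors for a general design. Section 3 finds the smallest gap and the threshold in $\theta$, and section 4 treats kernel smoothers beyond the threshold. Section 5 identifies the exact minimizers below the threshold for $D=1,8,24$ and large $c$.

## 2 Learning Curves for General Designs

We rescale space so that $\rho=1$ and measure errors in units of $\sigma^2$. The power spectrum becomes $K(s)=b^{-1}e^{-c|s|^2}$ and, uniformly in $s$,

$$\tilde h=\frac K{1+K}=e^{-cV(s)+o(c)},\qquad V(s)=(|s|^2-\theta^2)_+ .$$

Write $\langle s\rangle=(1+|s|^2)^{1/2}$ and $\Omega=[0,1]^D$. Constants $C$ do not depend on $c$, nor on the design unless one has been fixed. We have $\epsilon_{\rm EK}=h(0)\to{\rm vol}(B_\theta)$ and $c^{-D/2}/C\le\int h^2\le h(0)\le C$.

A *design* is a stationary point process $X$, independent of $f$ and the noise, with locally finite second moments. It has intensity one unless stated otherwise, and repeated points are allowed. Poisson inputs and randomly shifted periodic sets are examples.

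Let $\mu$ be the counting measure of $X$ and put $\nu=\mu-dx$. The spectral measure $\Gamma$ is defined by $\mathbb E|\nu(\phi)|^2=\int|\tilde\phi|^2d\Gamma$. At intensity $1-\delta$, every even Schwartz function $\phi$ satisfies

$$\mathbb E\sum_{x\in X\cap\Omega}\ \sum_{y\in X}\phi(y-x)=(1-2\delta)\int\phi+\int\tilde\phi\,d\Gamma.\tag{2}$$

For a lattice of unit density, $\Gamma$ has a unit atom at each nonzero dual vector.

The posterior variance of a linear functional $\mathcal L(f)$ is

$$\sup_u\{2\mathcal L(u)-Q_\mu(u)\},\qquad Q_\mu(u)=\int|\tilde u|^2/K+\mu(u^2).$$

This is standard for finite data and extends by a monotone limit. We write $P(\mu)$ for the case $\mathcal L(u)=u(0)$, so the GP error is $\epsilon_{\rm GP}(X)=\mathbb EP(\mu)$. If $p$ is the maximizer for a reference measure $\mu_0$, and $\xi=\mu-\mu_0$, expanding the square gives

$$2\mathcal L(p-v)-Q_\mu(p-v)=\mathcal L(p)-\xi(p^2)+2\xi(pv)-Q_\mu(v).\tag{3}$$

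Taking $\mu_0=dx$, $p=h$ and $v=0$ shows that $\epsilon_{\rm GP}\ge\epsilon_{\rm EK}$.

A *kernel smoother* predicts $\sum_iw(x-x_i)y_i$ for a deterministic Schwartz function $w$. Its bias, noise and sampling errors are uncorrelated, so its mean squared error is $\int K|1-\tilde w|^2+\int(1+K*\Gamma)|\tilde w|^2$. Choosing $w=h$, or minimizing over $w$, gives respectively

$$\epsilon_{\rm pred}=\epsilon_{\rm EK}+\int(K*\tilde h^2)\,d\Gamma,\qquad \epsilon_{\rm KS}=\int\frac{K\,(1+K*\Gamma)}{K+1+K*\Gamma}.\tag{4}$$

Every design therefore has $\epsilon_{\rm EK}\le\epsilon_{\rm GP}\le\epsilon_{\rm KS}\le\epsilon_{\rm pred}$.

## 3 The Smallest Gap to the EK Learning Curve

### 3.1 Spectral gaps

Designs whose spectral measure vanishes near the origin are called stealthy [8]. Define

$$\kappa_D=\sup\{r:\ \Gamma(B_r)=0\text{ for some design}\}.$$

We recall how the functions of Cohn and Elkies [9] bound this constant (compare [7]). Suppose that $F$ is a radial Schwartz function with

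$$F\ge0,\qquad F(0)=\tilde F(0)=1,\qquad \tilde F(t)\le0\ \text{ for }|t|\ge\kappa.\tag{5}$$

For $\phi(x)=F(ux)$ with $u>1$, equation (2) gives $\int\tilde\phi\,d\Gamma\ge1-u^{-D}>0$. Hence $\Gamma(B_{u\kappa})>0$, and so $\kappa_D\le\kappa$. In particular ${\rm vol}(B_{\kappa_D/2})$ is at most the Cohn–Elkies bound on packing density, which is at most $2^{-(0.599+o(1))D}$ [10].

For $D=1,8,24$ let $\Lambda$ be $\mathbb Z$, $E_8$ or the Leech lattice, with minimal length $\kappa=1,\sqrt2,2$ respectively. There is then an $F$ satisfying (5) and the following condition.

**(F)** As functions of the radius, $\tilde F$ has a simple zero at $\kappa$, and $F$ vanishes precisely at the nonzero lengths of $\Lambda$, each time to order exactly two.

For $D=8$ this is $\hat g$ in [11, Theorem 3 and section 5]. For $D=24$ it is $\hat f$ in [12, section 4]. The order of the zeros is read from the representations there as $\sin^2(\pi r^2/2)$ times a positive integral.

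For $D=1$, let $\tilde\phi\ge0$ be an even smooth bump on $[-\frac12,\frac12]$ that is nonincreasing in $|s|$. Put $A(x)=\int_{|x|}^\infty y\phi(y)^2dy$, scaled so that $A(0)=1$. Then $\tilde A(s)\propto-(\tilde\phi*\tilde\phi)'(s)/s$ is nonnegative and supported in $[-1,1]$. Take $F=(A-xA')\sin^2(\pi x)/(\pi x)^2$. With $j(s)=-|s|\int_{|s|}^\infty\tilde A$ one finds

$$\tilde F(t)=(1-|t|)_++j(t-1)-2j(t)+j(t+1),$$

and (5) and (F) follow.

Since $\Lambda$ is self-dual, $\kappa_D=\kappa$ in these three dimensions. The planar function in the preprint [13] likewise gives $\kappa_2=(4/3)^{1/4}$, although no proof below uses this.

**Lemma 1** *Let $r>\kappa_D$ and $\eta>0$. There are $\gamma>0$, finitely many $t_j\in B_r$, and Schwartz functions $\phi_j$ with spectrum in $t_j+B_\eta$, such that every design has $\mathbb E|\nu(\phi_j)|\ge\gamma$ for some $j$.*

**Proof:** Choose $r'\in(\kappa_D,r)$ and $\tilde\phi\in C_c^\infty(B_r)$ equal to one on $B_{r'}$. By a partition of unity it suffices to bound $\mathbb E|\nu(\phi)|$ away from zero. Suppose that $\mathbb E|\nu_n(\phi)|\to0$. Any Schwartz $\chi$ with spectrum in $B_{r'}$ equals $\chi*\phi$, so stationarity gives $\mathbb E|\nu_n(\chi)|\le\|\chi\|_1\mathbb E|\nu_n(\phi)|\to0$.

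Unit intensity makes the $\mu_n$ tight and controls the tails of $\mu_n(\chi)$ in mean. A subsequential limit is therefore a stationary point process with $\mu(\chi)=\int\chi$ almost surely for every such $\chi$. Taking $\chi\ge0$ shows that it has intensity one and bounded local counts. It is thus a design with $\Gamma(B_{r'})=0$, a contradiction. □

### 3.2 The error exponent

Let $I(r)$ be the minimum of $2V(s_1)+V(s_2)$ subject to $|s_1+s_2|=r$. This is continuous and nondecreasing, and

$$I(r)=\begin{cases}0,& r\le2\theta,\\ r(r-2\theta),&2\theta\le r\le3\theta,\\ \tfrac23r^2-3\theta^2,& r\ge3\theta.\end{cases}$$

For a given sum of length $r>2\theta$, the minimizer is collinear with the sum and has $|s_1|=\max(\theta,r/3)$ and $|s_2|>\theta$. It is unique, because the objective is convex, and strictly so near this point. For the same reason, replacing $V(s_2)$ by $|s_2|^2-\theta^2$ changes neither the minimum nor the minimizer when $r>2\theta$.

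**Proposition 1** *Consider the limit (1) in any dimension.*

*(a) If $\theta<\kappa_D/2$, then for each $\epsilon\in\{\epsilon_{\rm GP},\epsilon_{\rm KS},\epsilon_{\rm pred}\}$,*

$$\inf_X\ \frac{\epsilon(X)}{\epsilon_{\rm EK}}-1=\exp\{-cI(\kappa_D)+o(c)\}.$$

*(b) If $\theta>\kappa_D/2$, then $\liminf\,\inf_X\epsilon_{\rm GP}(X)/\epsilon_{\rm EK}>1$.*

**Proof:** For the upper bound in (a), fix a design with $\Gamma(B_r)=0$, where $2\theta<r<\kappa_D$. As $\Gamma$ is tempered, (4) gives $\epsilon_{\rm pred}-\epsilon_{\rm EK}\le e^{-cI(r)+o(c)}$. Now let $r\uparrow\kappa_D$.

For the lower bounds, let $m$ be the spectral measure of the stationary error field of the GP predictor. Its total mass is $\epsilon_{\rm GP}$. Take nonzero real $g,v$ with $\tilde g,\tilde v\in C_c^\infty$, and let $\mathcal L$ be integration against the function with transform $\tilde g/\tilde h$. For $\mu_0=dx$ the maximizer is $p=g$. Apply (3), optimize over scalar multiples of $v$, and use Cauchy–Schwarz:

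$$\int\frac{|\tilde g|^2}{\tilde h^2}\,(dm-\tilde h\,ds)\ \ge\ \mathbb E\frac{\nu(gv)^2}{Q_\mu(v)}\ \ge\ \frac{(\mathbb E|\nu(gv)|)^2}{\int|\tilde v|^2/\tilde h}.$$

Since $g$ is arbitrary, the symmetric measure $dm-\tilde h\,ds$ is nonnegative. Consequently

$$\epsilon_{\rm GP}-\epsilon_{\rm EK}\ \ge\ \frac{(\mathbb E|\nu(gv)|)^2}{\|\tilde g/\tilde h\|_\infty^2\int|\tilde v|^2/\tilde h}.\tag{6}$$

Apply Lemma 1 and split each $t_j$ as $s_1+s_2$. Let $\tilde g_j,\tilde v_j$ be fixed nonnegative bumps that are positive exactly on $s_1+B_\eta$ and $s_2+B_\eta$. Their convolution is positive on the spectrum of $\phi_j$, so $\phi_j=(g_jv_j)*\chi_j$ for a Schwartz function $\chi_j$. Hence every design has $\mathbb E|\nu(g_jv_j)|\ge1/C$ for some $j$. The same holds for one of the four products of real and imaginary parts. As $\tilde h$ is even, (6) gives

$$\epsilon_{\rm GP}-\epsilon_{\rm EK}\ge C^{-1}\Big(\inf_{s_1+B_\eta}\tilde h\Big)^2\inf_{s_2+B_\eta}\tilde h .$$

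In case (a), choose the split that attains $I(|t_j|)\le I(r)$. After taking $c\to\infty$, let $\eta\to0$ and $r\downarrow\kappa_D$. In case (b), choose $s_1=s_2=t_j/2$ and $r/2+\eta<\theta$. Both infima then tend to one. □

At fixed $\ell$ and $\sigma$, the smallest relative gap is therefore

$$\exp\{-(\tfrac43+o(1))\,\pi^2\kappa_D^2\ell^2\rho^{2/D}\}.$$

At the threshold, the number of passband modes per observation is $1$ for $D=1$, about $0.254$ for $D=8$, and about $0.0019$ for $D=24$. It is exponentially small for large $D$. In high dimension, then, no design attains the EK learning curve in the limit (1) without exponentially many observations per mode.

## 4 Kernel Smoothing Beyond the Threshold

Below the threshold, smoothing with the EK achieves the same optimal exponent as full GP regression. Above it the two can separate, even when the smoothing kernel and the design are optimized together.

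**Proposition 2** *Consider the limit (1).*

*(a) If $\theta>\kappa_D/2$, then $\inf_X\epsilon_{\rm KS}(X)/\epsilon_{\rm EK}=\exp\{c(\theta^2-\kappa_D^2/4)+o(c)\}$.*

*(b) If $0<{\rm vol}(B_\theta)<1$, some fixed periodic design has $\epsilon_{\rm GP}/\epsilon_{\rm EK}=O(1)$.*

**Proof:** (a) By (4), $\epsilon_{\rm KS}$ is within a factor two of $\int\min(K,1+K*\Gamma)$. For a fixed design with gap $r<\kappa_D$, use the first argument of the minimum outside $B_{r/2}$ and the second inside. The integral is then at most $e^{c(\theta^2-r^2/4)+o(c)}$.

For $r>\kappa_D$, Lemma 1 gives every design a $j$ with $\Gamma(t_j+B_\eta)\ge1/C$. On $t_j/2+B_\eta$, both $K$ and $K*\Gamma$ are then at least $e^{-c(r/2+2\eta)^2}/Cb$. Letting $\eta\to0$ and $r\to\kappa_D$ proves (a).

(b) We use the standard multicoset construction; see e.g. [14]. Choose $r>\theta$ with ${\rm vol}(B_r)<1$. For large $n$, each coset of $n^{-1}\mathbb Z^D$ has at most $n^D$ points in $B_r$. Let $X$ be a random shift of $\bigcup_{j\le n^D}(z_j+n\mathbb Z^D)$. For the unshifted set, and $u$ with spectrum in $B_r$, Parseval's identity gives

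$$\mu(u^2)=n^{-D}\int_{[0,1/n]^D}\sum_j\Big|\sum_{t\in n^{-1}\mathbb Z^D}\tilde u(s+t)e^{2\pi it\cdot z_j}\Big|^2ds.$$

Only finitely many matrices $(e^{2\pi it\cdot z_j})$ occur, each with no more columns than rows. Characters are linearly independent, so generic $z_j$ make all of these matrices injective. Thus $\|u\|_\infty^2\le C\|u\|_2^2\le C\mu(u^2)$.

For general $u$, let $u_2$ be the part with spectrum outside $B_r$. For large $c$, Sobolev's inequality gives

$$\|u_2\|_\infty^2+\mu(u_2^2)\le C\int\langle s\rangle^{2D}|\tilde u_2|^2\le C\int|\tilde u|^2/K.$$

Together these give $\|u\|_\infty^2\le CQ_\mu(u)$, so $P(\mu)\le C$ for every shift. □

For a lattice the GP itself is no better than a kernel smoother. Let the inputs be $L=\Lambda-z$, for any lattice $\Lambda$ of unit density. For dual vectors $t$ put

$$K_t=K(s-t),\qquad \omega_t=e^{2\pi it\cdot z},\qquad Z=1+\sum_tK_t .$$

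The maximizer $p_L$ in $P(\mu_L)$ solves $\tilde p_L(s)/K_0+\sum_t\omega_t\tilde p_L(s-t)=1$, whence

$$\tilde p_L=K_0\Big(1-\sum_t\omega_tK_t/Z\Big).\tag{7}$$

Averaging $p_L(0)$ over $z$ gives $\int K_0(1-K_0/Z)$, which equals $\epsilon_{\rm KS}$ by (4).

## 5 Exact Minimizers in Dimensions 1, 8 and 24

In the three dimensions where (F) is available, Proposition 1(a) can be sharpened to an exact inequality.

**Proposition 3** *Let $D\in\{1,8,24\}$, let $\Lambda$ and $\kappa$ be as in section 3.1, and consider a sequence of parameters satisfying (1).*

*(a) Suppose $\theta<\kappa/2$. For all sufficiently large $c$, every design $X$ satisfies $\epsilon(X)\ge\epsilon(\Lambda)$ for each $\epsilon\in\{\epsilon_{\rm GP},\epsilon_{\rm KS},\epsilon_{\rm pred}\}$. Equality holds only if $X$ is almost surely an isometric copy of $\Lambda$.*

*(b) Suppose $\theta>\kappa/2$ and $D\in\{8,24\}$. Then some periodic design has a GP error that is exponentially smaller, in $c$, than that of every lattice.*

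We first show that a nonnegative "defect" controls the distance from a design to $\Lambda$. The pair part of the error then turns out to penalize this defect, and the remainder is too small to offset the penalty. Until the proof of (b), we assume $\theta<\kappa/2$.

We use the following standard facts [15]. The minimal vectors $e$ generate $\Lambda$, and $\sum_eee^\top$ is a multiple of the identity. The next length exceeds $1.2\kappa$, and the covering radius is at most $\kappa/\sqrt2$. The group ${\rm Aut}\,\Lambda$ is transitive on minimal vectors, and the stabilizer of $e$ fixes only multiples of $e$. For $D=8,24$, the lattice $\Lambda$ is the only even unimodular one with minimal length $\kappa$.

### 5.1 Designs close to the lattice

In this subsection and the next, $X$ has intensity $1-\delta\le1$. Define

$$d_0=\delta+\Gamma(B_{\kappa/2}),\qquad d_1=\mathbb E\sum_{x\in X\cap\Omega}\ \sum_{y\in X\setminus x}F(y-x),\qquad d=d_0+d_1,$$

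where $X\setminus x$ removes one copy of $x$. By (2),

$$\int\tilde F\,d\Gamma=d_1+\delta.\tag{8}$$

Set $\eta_0=\min(\kappa/8,\kappa/2-\theta)$. Fix a radial Schwartz function $\psi\ge0$ with $\psi(0)>0$, $\int\psi=1$ and spectrum in $B_{\eta_0}$. Poisson summation gives $\psi*\mu_\Lambda\equiv1$.

Fix a small $\vartheta>0$. Call $x\in X$ *good* if, for some orthogonal $R_0$, the points of $X\setminus x$ within distance $1.1\kappa$ of $x$ can be labelled bijectively by the minimal vectors so that $|x_e-x-R_0e|\le\vartheta$. Each labelling defines a *frame* $(x,R)$, where $R$ is the orthogonal polar factor of $\sum_e(x_e-x)e^\top$.

For small $\vartheta$, two labellings differ by a permutation that preserves inner products, so the frames at $x$ form one coset of ${\rm Aut}\,\Lambda$. A good point is at distance at least $\kappa-\vartheta$ from all other points. The design seen from a frame is described by the measure

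$$\mathbb E^0\Psi(Y)=\frac1{|{\rm Aut}\,\Lambda|}\,\mathbb E\sum_{(x,R):\,x\in\Omega}\Psi\big(R^{-1}(X-x)\big).$$

Put $\xi=\mu_Y-\mu_\Lambda$. For a sufficiently large integer $k=k(D)$, let $\|\phi\|=\sup_y\max_{|\alpha|\le2}\langle y\rangle^k|\partial^\alpha\phi(y)|$, with dual norm $\|\cdot\|_*$.

**Lemma 2** *For Schwartz functions $\phi$ the following hold.*

*(i) $|\mathbb E^01-1|\le Cd$, $\ \mathbb E^0\|\xi\|_*^2\le Cd$, and $\mathbb E^0(\psi*\xi)(z)^2\le C\langle z\rangle^Dd_0$.*

*(ii) If $\phi$ has spectrum in $B_{\kappa/8}$, then $|\mathbb E^0\xi(\phi)|\le C\|\phi\|\sqrt{dd_0}$.*

*(iii) In general, $|\mathbb E^0\xi(\phi)|\le C\|\phi\|d$.*

*(iv) If $\phi$ is radial, then $|\int\tilde\phi\,d(\Gamma-\Gamma_\Lambda)|\le C\|\phi\|d$.*

*If $d=0$, then $X$ is almost surely a copy of $\Lambda$.*

Displacements are of order $\sqrt d$, so (iii) says that their first-order effect averages out. Step 1 below adapts the uniqueness argument of [9, section 8]; see [16] for related stability results for packings. Cancelling first-order terms and charging the rest to defects is in the spirit of Theil [17].

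**Proof:** *Step 1: local rigidity.* Let

$$\Delta=\sum_{x\in X}\langle x\rangle^{-D-1}\sum_{y\in X\setminus x}F(y-x)+\int\langle z\rangle^{-D-1}(\psi*\nu)(z)^2dz,$$

so that $\mathbb E\Delta\le Cd$. Since $F>0$ near zero, the pigeonhole principle shows that the number $N$ of points in any set of bounded diameter satisfies

$$N^2\le C\Big(1+\sum F(y-x)\Big),\tag{9}$$

where the sum is over pairs in the set.

Consider configurations with $\Delta\to0$. They are eventually $\kappa/2$-separated on each compact set, and (9) gives a uniform polynomial bound on their local counts. A subsequence therefore converges locally to a separated set $X_\infty$ with $\psi*\mu_{X_\infty}\equiv1$, all of whose distances are zeros of $F$. In particular $X_\infty$ has density one. Translate it so that it contains the origin.

For $D=1$ it lies in $\mathbb Z$. For $D=8,24$ its squared distances are even, so it generates an even lattice. The covolume of this lattice is at least one by integrality and at most one by density. As the two densities agree, every lattice vector is a difference of points of $X_\infty$, so nonzero vectors have length at least $\kappa$. The lattice is thus a copy of $\Lambda$. In all three dimensions, $\psi*\mu_{X_\infty}\equiv1$ now forces $X_\infty$ to be the whole lattice. This also settles the case $d=0$.

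It follows that for some $\Delta_0>0$, any configuration with $\Delta\le\Delta_0$ is a small perturbation of a copy of $\Lambda$ on a fixed large ball around $\Omega$. By (F), its pair distances there are correct up to $C\sqrt\Delta$. So is its Gram matrix relative to a base point. The matrix square root is Lipschitz near the Gram matrix of a basis. After an isometry, all displacements are therefore at most $C\sqrt\Delta$.

For small $\Delta_0$, every point in $\Omega$ is good when $\Delta\le\Delta_0$. Moreover, (9) and Markov's inequality give, for every unit cube $\Omega'$,

$$\mathbb E[1+\mu(\Omega')^2;\ \Delta>\Delta_0]\le Cd.\tag{10}$$

This proves $|\mathbb E^01-1|\le Cd$.

*Step 2: neighbouring frames.* Call $(x',R')$ the $e$-neighbour of $(x,R)$ if $\|R'-R\|\le\vartheta$ and $|x'-x-\frac12(R+R')e|\le\vartheta$. It is unique when it exists, and then $(x,R)$ is its $(-e)$-neighbour.

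For a configuration $Y$, let $(x_e,R_e)$ be the $e$-neighbour of $(0,{\rm Id})$, and put $\tau_eY=R_e^{-1}(Y-x_e)$. Stationarity lets us count neighbouring pairs from either end. Hence $\tau_e$ is a measure-preserving partial bijection for $\mathbb E^0$, with inverse $\tau_{-e}$. By step 1 it is defined outside a set of measure $Cd$. Integrating over its domain, we have

$$\mathbb E^0\big(|x_e-e|^2+\|R_e-{\rm Id}\|^2\big)\le Cd .$$

Invariance under ${\rm Aut}\,\Lambda$ gives $\mathbb E^0(x_e-e)=ae$ for a single scalar $a$. The matrix $M_e=\mathbb E^0(R_e-{\rm Id})$ satisfies $M_{-e}=M_e$ by invariance under $-{\rm Id}$, and $M_{-e}=M_e^\top$ by reversal. Therefore

$$2M_e=-\mathbb E^0(R_e-{\rm Id})^\top(R_e-{\rm Id})=O(d).$$

*Step 3: distant points.* For each $\lambda\in\Lambda$ fix a representation $\lambda=e_1+\dots+e_n$ with $n\le C|\lambda|$. Following neighbours along this path reaches a good point $x_\lambda$, except on a set of measure $Cnd$. If the successive steps are $(x^{(i)},R^{(i)})$, then $x_\lambda=\sum_iR^{(1)}\cdots R^{(i-1)}x^{(i)}$. Consequently

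$$x_\lambda-\lambda=\sum_i(x^{(i)}-e_i)+\sum_{j<i}(R^{(j)}-{\rm Id})e_i,$$

up to $Cn^2$ times the sum of the squared deviations of the steps.

Let $G_\lambda$ be the event that $x_\lambda$ exists and $|x_\lambda-\lambda|\le\kappa/10$. On this event the covering radius bound makes $x_\lambda$ the only point of $Y$ in the Voronoi cell of $\lambda$. Put $\zeta_\lambda=|x_\lambda-\lambda|$ on $G_\lambda$. Off $G_\lambda$, let $\zeta_\lambda$ be one plus the number of points in that cell.

Step 2, Chebyshev's inequality, (9) and the separation of good points give, for some $k_0=k_0(D)$,

$$\mathbb E^0\zeta_\lambda^2\le C\langle\lambda\rangle^{k_0}d,\qquad \mathbb E^0[x_\lambda-\lambda;G_\lambda]=a\lambda+O(\langle\lambda\rangle^{k_0}d).$$

Since $\|\xi\|_*\le C\sum_\lambda\langle\lambda\rangle^{-k}\zeta_\lambda$, the second bound in (i) follows. Taylor expansion in each cell also gives

$$\mathbb E^0\xi(\phi)=a\sum_\lambda\lambda\cdot\nabla\phi(\lambda)+O(\|\phi\|d).\tag{11}$$

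*Step 4: low frequencies.* Let $\tilde\chi\in C_c^\infty(B_{\kappa/2})$ be radial and equal to one on $B_{\kappa/8}$, and put $U=\chi*\nu$. Sobolev's inequality and the separation of good points give

$$\mathbb E^0\sup_{|y|\le r}(U^2+|\nabla U|^2)\le C\langle r\rangle^Dd_0.$$

The same argument with $\psi$ in place of $\chi$ completes (i).

For $\phi$ as in (ii), Poisson summation gives $\xi(\phi)=\int\phi U=\sum_\lambda\phi(\lambda)U(\lambda)$. Replace $U(\lambda)$ by $U(x_\lambda)$ on $G_\lambda$, and use the fact that the shifts preserve measure. Cauchy–Schwarz bounds both the replacement error and the exceptional sets, so

$$\mathbb E^0U(\lambda)=\mathbb E^0U(0)+O\big(\langle\lambda\rangle^{k_0+D}\sqrt{dd_0}\big).$$

By (2), $\mathbb E\sum_{x\in X\cap\Omega}U(x)=\int\tilde\chi\,d\Gamma-\delta=O(d_0)$. By (10), points that are not good contribute $O(\sqrt{dd_0})$ to this sum. Thus $\mathbb E^0U(0)=O(\sqrt{dd_0})$, which proves (ii).

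Take $\phi=\psi$ in (11). The sum there equals $\int y\cdot\nabla\psi=-D$, so (ii) yields $a=O(d)$, and (iii) follows. For (iv), good points contribute $\mu_\Lambda(\phi)+O(\|\phi\|d)$ to the left side of (2), by (i) and (iii). The other points contribute $O(\|\phi\|d)$, by (10). □

### 5.2 The pair contribution

Suppose that $\mu$ has at most $M$ points in every unit ball. Sobolev's inequality gives

$$\mu(v^2)\le\int J|\tilde v|^2,\qquad J(s)=C_0M\langle s\rangle^{2D+4},\tag{12}$$

with $C_0=C_0(D)\ge1$. Define $H=(1/K+2J)^{-1}\le\tilde h$. We will take $M\ge1$ polynomially bounded in $c$, so that $H=e^{-cV+o(c)}$ locally uniformly.

Call a positive function *regular* if its derivatives of order $j$ are at most $C_j(c\langle s\rangle)^j$ times the function in absolute value. Sums, products and quotients preserve this property. Thus $K$, $\tilde h$, $J$ and $H$ are regular, with constants independent of $M$. From now on we write $I=I(\kappa)>0$.

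**Lemma 3** *Let $W$ be $H*\tilde h^2$ or $K*\tilde h^2$, and let $W_*$ be its value at radius $\kappa$. Then $W_*=e^{-cI+o(c)}$. There is $\gamma>0$ such that, for large $c$, every design of intensity at most one satisfies*

$$\int W\,d(\Gamma-\Gamma_\Lambda)\ge W_*\big(d+e^{\gamma c}\,\Gamma(B_{\kappa/2})\big).$$

**Proof:** As a convolution of radially decreasing functions, $W$ is radially decreasing. For $r>2\theta$, Laplace's principle gives $W(r)=e^{-cI(r)+o(c)}$. By regularity, the same upper bound holds for each Schwartz seminorm of $W$ on $|t|\ge r$.

Uniformly for $r$ near $\kappa$, the convolution concentrates near the minimizer $(s_1,s_2)$ of section 3.2, up to an exponentially small relative error. Near $s_2$, which lies outside the passband, $H/K-1$ and its derivatives are exponentially small. Differentiating this factor of the convolution therefore gives, on a fixed neighbourhood of $\kappa$,

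$$cW/C\le-W'\le CcW,\qquad W''\ge c^2W/C .$$

Put $\beta=W'(\kappa)/\tilde F'(\kappa)$, which is positive and of order $cW_*$, and write $x=r-\kappa$. On this neighbourhood $W$ is convex, and $W''\ge c^2W_*/C$ for $|x|\le1/c$. Hence

$$W-W_*\ge W'(\kappa)x+W_*\min(c^2x^2,c|x|)/C,\qquad \beta\tilde F\le W'(\kappa)x+CcW_*x^2 .$$

There is thus a fixed $\eta\in(0,\kappa/10)$, with $\kappa-2\eta>2\theta$, such that $W-W_*\ge\beta\tilde F$ for $|x|\le2\eta$ and large $c$.

Let $0\le\chi\le1$ be smooth, equal to one for $r\le\kappa+\eta$ and zero for $r\ge\kappa+2\eta$. Define $\tilde\phi=W_*\chi+W(1-\chi)$. Then $\|\phi\|\le CW_*$, and $\tilde\phi=W$ on $\Lambda\setminus\{0\}$. Moreover

$$W-\tilde\phi=\chi(W-W_*)\ge\beta\tilde F+\tfrac12W(\kappa-2\eta)\,1_{B_{\kappa/2}}.$$

For $|x|\le2\eta$ this follows from the previous paragraph, since $W\le W_*$ wherever $\chi<1$. For larger radii it follows from $\tilde F\le0$. For smaller radii it holds because $W(\kappa-2\eta)/W_*$ is exponentially large.

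Integrate against $\Gamma$ and use (8) and Lemma 2(iv). The error $CW_*d$ is absorbed because $\beta/W_*\to\infty$. □

### 5.3 The full GP error

**Proof of Proposition 3:** For $\epsilon_{\rm pred}$, part (a) follows from (4) and Lemmas 2 and 3. The claim for $\epsilon_{\rm KS}$ follows from that for $\epsilon_{\rm GP}$, because the two agree on $\Lambda$. It remains to treat $\epsilon_{\rm GP}$.

*Step 1: removing clusters.* Let $\hat P(\mu)\le P(\mu)$ be the maximum of $2u(0)-Q_\mu(u)$ over the closed convex class

$$|u(y)|+|\nabla u(y)|\le c^{2D+3}\langle y\rangle^{-D-1}.\tag{13}$$

Put $n=\lceil c^{5D+6}\rceil$ and take a randomly shifted grid of cubes of side $1/n$. In each cube with more than $n^2$ points, keep $n^2$ of them at random. The result $X'$ is stationary, has some intensity $1-\delta$, and has at most $M=Cn^{D+2}$ points per unit ball.

The maximizer $p$ for $\hat P(\mu')$ satisfies $\mu'(p^2)\le2p(0)\le2c^{2D+3}$. Together with the gradient bound, this gives $|p|\le Cc^{2D+3}/n$ on each thinned cube. Using $p$ as a trial function for $\mu$, we obtain

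$$P(\mu)\ge\hat P(\mu')-\frac{Cc^{4D+6}}n\sum_{x\text{ removed}}\langle x\rangle^{-D-1}.$$

Hence, for large $c$,

$$\epsilon_{\rm GP}(X)\ge\mathbb E\hat P(\mu')-\tfrac12\delta\int h^2.\tag{14}$$

From here on $\mu,\nu,\Gamma,d,d_0$ and $\mathbb E^0$ refer to $X'$.

*Step 2: separating the pair term.* Define

$$q(\mu)=h(0)-\nu(h^2)+\int H\,|\widetilde{h\nu}|^2,\qquad \Phi=\hat P-q.$$

With $W=H*\tilde h^2$ we have

$$\mathbb Eq=h(0)+\delta\int h^2+\int W\,d\Gamma.\tag{15}$$

Applying (3) and (12) with $p=h$ and $\tilde v=H\,\widetilde{h\nu}$ shows that $\Phi\ge0$. We verify at the end of step 3 that this trial function and the next one obey (13).

Now let $L=\Lambda-z$ and $\xi_L=\mu-\mu_L$. Put $u_L=h-p_L$ and $\tilde v_L=H\,\widetilde{h\nu_L}$. Apply (3) with $p=p_L$ and $\tilde v=H_1\widetilde{p_L\xi_L}$, where $H_1=(1/K+J)^{-1}$. This gives

$$\hat P(\mu)\ge P(\mu_L)-\xi_L(p_L^2)+\int H_1|\widetilde{p_L\xi_L}|^2.$$

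Since $1/H=1/H_1+J$, Cauchy–Schwarz gives

$$H|\widetilde{h\xi_L}|^2\le H_1|\widetilde{p_L\xi_L}|^2+|\widetilde{u_L\xi_L}|^2/J.$$

Subtracting the exact expansion of $q$ about $\mu_L$, we find

$$\Phi(\mu)\ge\Phi(\mu_L)+\xi_L(\phi_L)-C\|u_L\|^2\|\xi_L\|_*^2,\qquad \phi_L=2h(u_L-v_L)-u_L^2.\tag{16}$$

Also, (3) with $p=h$ and $\mu=\mu_L$ is maximized at $v=u_L$, so

$$\Phi(\mu_L)=\nu_L\big(h(u_L-v_L)\big).\tag{17}$$

*Step 3: the size of the coefficients.* Write $\tilde h_t=\tilde h(s-t)$ for $t\in\Lambda$. Equation (7) gives

$$\tilde u_L=\sum_{t\ne0}(\omega_t-\tilde h_0)\frac{K_0K_t}Z,\qquad \tilde u_L-\tilde v_L=\sum_t\omega_tA_t,$$

where $A_0=-\tilde h_0\sum_{t\ne0}K_0K_t/Z$ and, for $t\ne0$,

$$A_t=\tilde h_0\tilde h_t\Big[\frac{K_0K_t-\sum_{t'\ne0,t}K_{t'}}Z+(2J-1)H\Big].$$

Because $2\theta<\kappa$, at most one $K_t$ exceeds one when $c$ is large. Hence $K_0K_t/Z\le2\tilde h_0\tilde h_t$ for $t\neq0$. Also $K_t/Z\le\tilde h_t$. It follows that

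$$|\tilde u_L|\le4\tilde h_0\sum_{t\ne0}\tilde h_t,\qquad |A_t|\le CJ\,\tilde h_0\tilde h_t\sum_{t'\ne t}\tilde h_{t'}\quad\text{for all }t.\tag{18}$$

The function $Z$ is regular, since its sum is dominated by terms with $|s-t|$ bounded. Differentiating the expressions above therefore costs only polynomial factors in $c$, $s$ and the summation indices. The exponential orders of the norms can thus be read from (18).

Two frequencies at distance at least $\kappa$ have total $V$ at least $\kappa^2/2-2\theta^2$. Three frequencies in one coset of $\Lambda$, not all equal, have total $V$ at least $I$. If two of them coincide this is the definition of $I$. Otherwise, replace one of them by the frequency with the smallest $V$. Uniformly in $z$, we obtain

$$\|u_L\|^2\le e^{-c(\kappa^2-4\theta^2)+o(c)},\qquad \|\phi_L\|+\Phi(\mu_L)\le e^{-cI+o(c)}.\tag{19}$$

Call a quantity *negligible* if it is $O(e^{-cI'})$ for some fixed $I'>I$. The formula in section 3.2 shows that $\kappa^2-4\theta^2>I$, so $\|u_L\|^2$ is negligible.

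The second bound in (19) improves after averaging over $z$. Put

$$\Phi_z=\Phi(\mu_{\Lambda-z}),\qquad \phi_z(y)=\phi_{\Lambda-z}(y-z),\qquad \bar\phi=\int\psi(z)\phi_z\,dz.$$

Apart from the negligible contribution of $u_L^2$, the transform of $\bar\phi$ is $2\sum_t\tilde\psi(\cdot-t)\,(\tilde h*A_t)$. The term $t=0$ has spectrum in $B_{\kappa/8}$ and norm at most $e^{-cI+o(c)}$.

For $t\ne0$, let $x=|s-t|$, where $s$ is the argument of $A_t$. The support of $\tilde\psi$ forces the argument of the extra factor $\tilde h$ to have length at least $x-\eta_0$. Both $s$ and $s-t'$ in (18) have length at least $\kappa-x$. Reading $V$ as a function of radius that vanishes for negative arguments, the exponent is at least

$$V(x-\eta_0)+V(x)+2V(\kappa-x).$$

The last two terms sum to at least $I$, with equality only at $x=\kappa-\max(\theta,\kappa/3)>\kappa/2$. At that point the first term is positive, by the choice of $\eta_0$. The minimum over $x$ therefore exceeds $I$, and the terms with $t\ne0$ have negligible total norm.

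By (17), the average of $\Phi_z$ over a period is $\bar\Phi=\sum_{t\ne0}\int\tilde h_tA_t$. The same estimate shows that $\bar\Phi$ is negligible.

We can now verify (13). By regularity and (19), the functions $h$ and $p_L$ and their gradients are bounded by $Cc^{D+1}\langle y\rangle^{-D-1}$. Since $H,H_1\le1/J$ are regular, their inverse transforms obey the same bounds with an extra factor $1/M$. The measures $|\nu|$ and $|\xi_L|$ have mass at most $CM$ per unit ball. Both trial functions and their gradients are therefore bounded by $Cc^{2D+2}\langle y\rangle^{-D-1}$, independently of $M$. This gives (13) for large $c$, and also shows that $\hat P(\mu_L)=P(\mu_L)$.

*Step 4: averaging over frames.* Let $y_0=(\psi*\mu)(0)$. Then $\sum_{x\text{ good}}\psi(x)(2-y_0)_+\le y_0(2-y_0)_+\le1$. Since $\Phi$ is nonnegative and rotation invariant, stationarity gives

$$\mathbb E\Phi\ge\mathbb E^0\int\psi(z)\,(1-T(z))_+\,\Phi(\mu_{Y-z})\,dz,\qquad T=\psi*\xi\ge-1.$$

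Insert (16) and use $\Phi_z\ge0$. The factor multiplying $\psi(z)$ is at least

$$\Phi_z-T(z)\Phi_z+\xi(\phi_z)-|T(z)|\,|\xi(\phi_z)|-C\langle z\rangle^{2k}\sup_L\|u_L\|^2\,\|\xi\|_*^2 .$$

We integrate these five terms in turn.

1. Since $\psi*\mu_\Lambda\equiv1$, the first gives $\bar\Phi\,\mathbb E^01=\bar\Phi(1+O(d))$.
2. The second gives $-\mathbb E^0\xi\big(\psi*(\psi\Phi_\cdot)\big)$. By Lemma 2(ii) and (19), its size is at most $e^{-cI+o(c)}\sqrt{dd_0}$.
3. The third gives $\mathbb E^0\xi(\bar\phi)$. Its part with $t=0$ obeys the same bound. By Lemma 2(iii), the rest is a negligible multiple of $d$.
4. The fourth has size at most $e^{-cI+o(c)}\sqrt{dd_0}$, by Cauchy–Schwarz and Lemma 2(i).
5. The fifth is a negligible multiple of $d$, by Lemma 2(i).

Since $W_*=e^{-cI+o(c)}$ and $e^{o(c)}\sqrt{dd_0}\le d/4+e^{o(c)}d_0$, we conclude that

$$\mathbb E\Phi\ge\bar\Phi-W_*\big(d/2+e^{o(c)}d_0\big).$$

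On the lattice, $\epsilon_{\rm GP}(\Lambda)=h(0)+\int W\,d\Gamma_\Lambda+\bar\Phi$. Combining this with (14), (15) and Lemma 3 gives, for large $c$,

$$\epsilon_{\rm GP}(X)-\epsilon_{\rm GP}(\Lambda)\ \ge\ \frac\delta2\int h^2+W_*\Big(\frac d2+e^{\gamma c}\,\Gamma(B_{\kappa/2})-e^{o(c)}d_0\Big)\ \ge\ \frac{W_*d}2 .$$

The last step uses $d_0=\delta+\Gamma(B_{\kappa/2})$ and $\int h^2\ge c^{-D/2}/C$. All estimates are uniform in $X$. If the errors are equal then $d=0$, so no points were removed and $X$ is a copy of $\Lambda$. This proves (a).

For (b), we return to errors that are not divided by $\sigma^2=e^{-c\theta^2+o(c)}$. By Proposition 2(a) and (7), every lattice has GP error at least $e^{-c\kappa^2/4+o(c)}$.

For $D=8,24$ we have ${\rm vol}(B_{\kappa/2})<1$, so we can choose $\theta'\in(\kappa/2,\theta)$ with ${\rm vol}(B_{\theta'})<1$. At the larger noise level corresponding to $\theta'$, Proposition 2(b) gives a periodic design with error $e^{-c\theta'^2+o(c)}$. Lowering the noise cannot increase this error. □

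## 6 Summary and Conclusion

For a matched squared exponential kernel in the limit (1), the EK learning curve can be attained asymptotically by stationary designs when $\theta<\kappa_D/2$, and cannot be when $\theta>\kappa_D/2$. Below the threshold the smallest relative gap is $e^{-cI(\kappa_D)+o(c)}$, and the EK smoother already achieves this exponent. Above it, every translation-invariant smoother loses an exponential factor on every design. Full GP regression on a suitable design loses only a constant factor, provided that there is less than one passband mode per observation. In dimensions 8 and 24, the same threshold separates the noise levels at which a lattice is exactly optimal from those at which all lattices are beaten.

The boundary case $\theta=\kappa_D/2$ is not covered, and the best constant in Proposition 1(b) is not determined. The proof of Proposition 3 uses compactness, so it gives no numerical value of $c$ from which optimality holds. We have not proved exact optimality for $D=2$, where our method would need information like (F) about the planar function.
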